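# Optimal p-Cyclic SOR for Arbitrary Spectra and Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjidimos and Plemmons determined the optimal real relaxation factor of block SOR for singular, consistently ordered $p$-cyclic systems when the $p$-th power of the Jacobi matrix has real eigenvalues. We remove the restrictions on the spectrum, the ordering and the parameter. For any $p$-cyclic matrix, singular or not, for which SOR converges for some complex factor, we prove that the optimal complex factor is unique and that there is no other local minimum in the region of convergence. The optimum is characterized by a convex hull condition on the dominant eigenvalues, and it is real when the matrix is real. We also give necessary and sufficient conditions for a convergent factor to exist. For consistently ordered singular systems of index one, deleting the unit eigenvalue does not change the optimum, whatever the remaining eigenvalues are. The results are applied to extended SOR and to periodic Markov chains.

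## 1 Introduction

Cyclic block structure is one of the few settings in which the best parameter of the Successive Overrelaxation (SOR) method can be found exactly. Consider a consistent system

$$Ax=b,\qquad A=D-L-U\in\mathbb C^{n\times n},\tag{1.1}$$

where $D$ is block diagonal and nonsingular, and $L$, $U$ are strictly lower and strictly upper block triangular. The Jacobi and SOR iteration matrices are

$$J=D^{-1}(L+U),\qquad \mathcal L_\omega=(D-\omega L)^{-1}[(1-\omega)D+\omega U].\tag{1.2}$$

We call $A$ *$p$-cyclic*, $p\ge2$, if a symmetric permutation of the blocks brings $J$ to the form

$$\begin{pmatrix}0&0&\cdots&C_1\\ C_2&0&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\ 0&\cdots&C_p&0\end{pmatrix}.\tag{1.3}$$

Let $k$, $1\le k\le p-1$, be the number of blocks $C_i$ that lie below the diagonal in the ordering actually used. The *consistent* ordering (1.3) has $k=p-1$. Throughout, convergence means that the powers of $\mathcal L_\omega$, $\omega\ne0$, have a limit, so that it includes semiconvergence.

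For nonsingular, consistently ordered matrices, the optimal real $\omega$ was found by Young [18] for $p=2$ and by Varga [17] for all $p$, when $\sigma(J^p)$ is nonnegative. Eiermann, Niethammer and Ruttan [1] treated real spectra of both signs; see also [2]. Exact convergence domains for spectra of one sign are given in [7]. For complex spectra symmetric about the real axis, the optimal real $\omega$ is computed by the Young–Eidson algorithm when $p=2$ (see [19]). Galanis, Hadjidimos and Noutsos [3, 4] extended that algorithm to $p\ge3$ by means of hypocycloids. Complex $\omega$ has been studied mainly for $p=2$, beginning with Kredell [13]; see also [9, 10]. For inconsistent orderings and real spectra, see Nichols and Fox [14] and [5].

Singular systems arise when one computes the stationary distribution of a periodic Markov chain. They present an additional difficulty: the eigenvalue $1$ of $J^p$ produces $p-1$ eigenvalues of $\mathcal L_\omega$ besides $1$, and these may govern the convergence. Hadjidimos [6] solved the nonnegative case. The main theorem of Hadjidimos and Plemmons [8, Theorem 2.1] assumes that

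$$k=p-1,\qquad \operatorname{index}(I-J)=1,\qquad \{-\alpha^p,\beta^p\}\subset\sigma(J^p)\subset[-\alpha^p,\beta^p]\cup\{1\},\tag{1.4}$$

with $0\le\alpha<p/(p-2)$ and $0\le\beta<1$. It states that the formulas of the nonsingular case still give the optimal real $\omega$. Semiconvergence was studied further by Song [16].

The aim of this paper is to solve the optimization problem without (1.4), and over all complex $\omega$. In §2 we characterize the optimum and decide when a convergent factor exists. The main tool is a Möbius change of the parameter which makes the problem quasiconvex. In §3 we extend the theorem of [8] to arbitrary complex spectra. Extended SOR is treated in §4 and Markov chains in §5. The longer proofs are in the Appendix. In the special case of real $\omega$ and real, nonsingular, consistently ordered $A$, our conclusions overlap with the geometric analysis of [3, 4, 19], and we claim no priority for that case.

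## 2 The p-Cyclic Case with Arbitrary Spectrum

Throughout we write

$$y=\omega-1,\qquad m=\frac{k}{p-k},\qquad s=\dim\ker A<n .$$

Thus $m=p-1$ for a consistent ordering. Since $I-\mathcal L_\omega=\omega(D-\omega L)^{-1}A$, the quotient

$$\chi(\lambda,\omega)=\frac{\det(\lambda I-\mathcal L_\omega)}{(\lambda-1)^s}$$

is a polynomial, monic in $\lambda$. Let $\gamma(\omega)$ be the largest modulus of its zeros, and call the zeros of that modulus *dominant*. The function $\gamma$ is continuous on $\mathbb C$. SOR converges iff $\gamma(\omega)<1$, and $\gamma(\omega)$ is then its convergence factor. From $\det\mathcal L_\omega=(-y)^n$ we obtain, as in Kahan's classical bound [11],

$$\gamma(\omega)^{\,n-s}\ge|y|^n.\tag{2.1}$$

We first record the well-known eigenvalue relation [14, 17], with multiplicities.

**Lemma 2.1:** Let $\nu_1,\dots,\nu_N$ be the nonzero eigenvalues of $C=C_p\cdots C_1$, repeated according to multiplicity, and put

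$$F_\nu(\lambda,\omega)=(\lambda+y)^p-\nu\,\omega^p\lambda^k .$$

Then $\det(\mu I-J)=\mu^{n-pN}\prod_j(\mu^p-\nu_j)$, and

$$\det(\lambda I-\mathcal L_\omega)=(\lambda+y)^{n-pN}\prod_{j=1}^N F_{\nu_j}(\lambda,\omega).\tag{2.2}$$

**Proof:** Block elimination gives $\det(I-zJ)=\det(I-z^pC)$, whence the first formula. The left side of (2.2) equals $\det[(\lambda+y)I-\omega D^{-1}(\lambda L+U)]$. The matrix $\omega D^{-1}(\lambda L+U)$ has the block pattern of $J$, with cyclic product $\omega^p\lambda^kC$, so the same identity gives (2.2). $\square$

The number of $\nu_j$ equal to $1$ is therefore at least $s$, with equality iff

$$\operatorname{index}(I-J)\le1.\tag{2.3}$$

Since $F_\nu(1,\omega)=(1-\nu)\omega^p$, failure of (2.3) gives $\chi(1,\omega)=0$ for every $\omega$. So (2.3) is necessary for convergence, and *we assume it from now on*.

For a finite nonempty set $\Sigma\subset\mathbb C$, let $\gamma_\Sigma(\omega)$ be the largest modulus of a zero of the polynomials $F_\nu$, $\nu\in\Sigma$, with $F_1$ replaced by $F_1/(\lambda-1)$. By (2.2), $\gamma=\gamma_{\sigma(J^p)}$. Every $\gamma_\Sigma$ is itself the function $\gamma$ of a $p$-cyclic matrix satisfying (2.3): keep the ordering, and take $D=I$, $C_1=\operatorname{diag}(\nu)_{\nu\in\Sigma}$ and $C_2=\dots=C_p=I$.

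We can now state the main result. The three theorems of this section are proved in the Appendix.

**Theorem 2.1:** Let $A$ be $p$-cyclic in any ordering, singular or not, and suppose that SOR converges for at least one complex $\omega$.

1. The function $\gamma$ has exactly one global minimizer $\omega_*$ in $\mathbb C$.
2. For any $\omega$ with $\gamma(\omega)<1$, the following are equivalent: (a) $\omega=\omega_*$; (b) $\omega$ is a local minimizer of $\gamma$; (c)
$$1\in\operatorname{conv}\left\{\frac{1-m(\omega-1)}{1-\lambda}\;:\;\lambda\text{ is dominant at }\omega\right\}.\tag{2.4}$$
3. The optimal convergence factor $\gamma_*=\gamma(\omega_*)$ satisfies $m|\omega_*-1|\le\gamma_*$.
4. If $\sigma(J^p)$ is symmetric about the real axis, in particular if $A$ is real, then $\omega_*$ is real.
5. There is a set $\Sigma\subset\sigma(J^p)$ of at most three points such that $\gamma_\Sigma$ has the same minimizer $\omega_*$ and the same minimum $\gamma_*$.

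**Note:** Condition (2.4) holds whenever $m(\omega-1)$ is itself dominant. This is the double root condition of Young and Varga. For real $\omega$ it also holds when $\gamma$ and $-\gamma$ are both dominant and $m|\omega-1|\le\gamma$, which is the balancing condition behind the formulas of [1, 8]. By part 4, those formulas are optimal among all complex parameters.

Uniqueness comes from a convexity property in the variable

$$u=\frac1{1-m(\omega-1)}.\tag{2.5}$$

Put $c=1/(m+1)$, which is the value of $u$ at $\omega=0$. Let $\Pi$ be the image under (2.5) of the disk $|\omega-1|<\min\{1,1/m\}$. For $m\ge1$ it is the half-plane $\operatorname{Re}u>\frac12$. For $m<1$ it is the open disk with diameter $(c,1/(1-m))$. In both cases $\Pi$ is convex, and

$$\operatorname{Re}u>\max\{\tfrac12,c\},\qquad u\in\Pi.\tag{2.6}$$

Regarding $\omega$ as a function of $u$, define

$$\Gamma(u)=\max\{\gamma(\omega),\,m|\omega-1|\},\qquad g(u,\lambda)=(u-c)\Big(u-\frac1{1-\lambda}\Big).\tag{2.7}$$

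**Theorem 2.2:** Assume (2.3), and let $u_0,u_1$ be distinct points of $\Pi$.

1. $\Gamma(u)<\max\{\Gamma(u_0),\Gamma(u_1)\}$ at every interior point $u$ of the segment $[u_0,u_1]$.
2. Suppose that $\gamma\ge m|y|$ at $u_0$, and let $\lambda$ be dominant there. If $\operatorname{Re}\big[(u_1-u_0)\overline{g(u_0,\lambda)}\big]\ge0$, then $\Gamma(u_1)>\Gamma(u_0)$.

The next result decides when the hypothesis of Theorem 2.1 is satisfied.

**Theorem 2.3:** Assume (2.3).

1. If $k\le p/2$, SOR converges for some complex $\omega$ iff $1\notin\operatorname{conv}(\sigma(J)\setminus\{1\})$.
2. If $k>p/2$, SOR converges for some complex $\omega$ iff it converges for some $\omega$ on the circle $|\omega-1|=(p-k)/k$. If, in addition, $\sigma(J^p)$ is symmetric about the real axis, this happens iff SOR converges for the single value $\omega=2-p/k$.

**Note:** For $p=2$ and real nonsingular $A$, part 1 reduces to the classical condition $|\operatorname{Re}\mu|<1$ on $\sigma(J)$; see [19].

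## 3 The Singular Case and Cyclic Repartitioning

For consistent orderings, part 3 of Theorem 2.1 is what is needed to control the additional eigenvalues of the singular case.

**Theorem 3.1:** Let $A$ be singular and consistently ordered, with $\operatorname{index}(I-J)=1$, and suppose that $\Sigma=\sigma(J^p)\setminus\{1\}$ is nonempty. Then SOR converges for some complex $\omega$ iff $\gamma_\Sigma(\omega)<1$ for some complex $\omega$. In that case $\gamma$ and $\gamma_\Sigma$ have the same unique minimizer $\omega_*$ and the same minimum $\gamma_*$. Moreover,

$$\gamma_{\{1\}}(\omega_*)\le\gamma_*^{\,p/(p-1)}.\tag{3.1}$$

**Proof:** Here $m=p-1$. We first show that

$$m|y|<1\quad\Longrightarrow\quad\gamma_{\{1\}}(\omega)\le(m|y|)^{p/(p-1)}.\tag{3.2}$$

Let $\lambda\ne0$ be a zero of $F_1/(\lambda-1)$. Since $\partial_\lambda F_1(1,\omega)=\omega^{p-1}(1-my)\neq0$, we have $\lambda\ne1$. Put $\xi=\omega\lambda/(\lambda+y)$. Then $\xi^p=\lambda$ and $\xi^p-\omega\xi^{p-1}+y=0$. Division by $\xi-1\neq0$ yields

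$$\xi^{p-1}=y(1+\xi+\dots+\xi^{p-2}).$$

If $|\xi|\ge1$, the right side would have modulus at most $m|y||\xi|^{p-2}<|\xi|^{p-1}$. Hence $|\xi|<1$, and then $|\xi|^{p-1}\le m|y|$. This proves (3.2).

Now $\gamma=\max\{\gamma_\Sigma,\gamma_{\{1\}}\}\ge\gamma_\Sigma$. Suppose that $\gamma_\Sigma<1$ somewhere, and let $\omega_*$ be its unique minimizer, given by Theorem 2.1. Part 3 of that theorem and (3.2) give

$$\gamma_{\{1\}}(\omega_*)\le\gamma_\Sigma(\omega_*)^{p/(p-1)}\le\gamma_\Sigma(\omega_*).$$

Thus $\gamma(\omega_*)=\gamma_\Sigma(\omega_*)$, and all the assertions follow. $\square$

For real $\Sigma$, Theorem 3.1 together with the nonsingular formulas gives Theorem 2.1 of [8]. The proof in [8] shows that the additional eigenvalues have modulus below $\gamma_*$, so (3.1) is sharper in that case too.

**Note:** Consistency of the ordering cannot be dropped from Theorem 3.1. If $k<p-1$, then $F_1(\lambda,1)=\lambda^k(\lambda^{p-k}-1)$, so $\gamma_{\{1\}}(1)=1$. Yet $\omega=1$ is optimal for $\Sigma=\{0\}$.

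Suppose next that consecutive blocks of a matrix ordered as in (1.3) are merged to give a $q$-cyclic form, $2\le q<p$. This changes neither $D-L$ nor $U$, and hence does not change $\mathcal L_1$. By (2.2), the nonzero eigenvalues of $\mathcal L_1$ are the $\nu_j$. Therefore the $\nu_j$, their multiplicities and condition (2.3) are the same for every $q$. (The invariance of (2.3) is Theorem 3.1 of [8].) Our Theorem 3.1 then shows that, for arbitrary complex spectra with some $\nu_j\neq1$, the best repartitioning of a singular system of index one is that of the nonsingular problem with the unit eigenvalue deleted.

## 4 Optimal Parameters for Extended SOR

Let $A$ be singular. Kontovasilis, Plemmons and Stewart [12] observed that normalized SOR iterates can yield the stationary vector of a periodic chain even when $\rho(\mathcal L_\omega)>1$. The role of the eigenvalue $1$ is then played by a zero $\Lambda$ of $F_1(\cdot,\omega)$ of largest modulus. Accordingly, for $\omega\ne0$ define the *extended convergence factor*

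$$r(\omega)=\frac1{|\Lambda|}\max\Big\{|\lambda|:\ \lambda\text{ is a zero of }\frac{\det(\lambda I-\mathcal L_\omega)}{(\lambda-\Lambda)^s}\Big\}.$$

For $p=2$ this corresponds to the quantity called $r^2(\omega)$ in [8]. Optimal parameters were found in [12] for nonnegative spectra, and in [8] for $p=2$ and spectra of one sign. The relation between extended and ordinary convergence for $p=2$ was studied by Niethammer [15].

**Theorem 4.1:** Let $A$ be singular and $p$-cyclic in any ordering, with $\operatorname{index}(I-J)=1$. Then $r(\omega)<1$ for some complex $\omega\ne0$ iff ordinary SOR converges for some complex $\omega$. In that case $\min r=\gamma_*$, and the minimizers are exactly the numbers

$$\omega=1+\frac{\omega_*-1}{\zeta},\qquad \zeta\ne0,\quad F_1(\zeta,\omega_*)=0.\tag{4.1}$$

**Proof:** Let $\omega\neq0$, let $z$ be any nonzero zero of $F_1(\cdot,\omega)$, and put $\omega'=1+y/z$. Then $(\omega')^p=\omega^pz^{k-p}\ne0$. Consequently

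$$F_\nu(z\lambda,\omega)=z^pF_\nu(\lambda,\omega'),\qquad z\lambda+y=z(\lambda+\omega'-1).\tag{4.2}$$

Taking $z=\Lambda$ and using (2.2), we get $r(\omega)=\gamma(\omega')$. So every value of $r$ is a value of $\gamma$.

Assume now that $\gamma<1$ somewhere. Then $r\ge\gamma_*$, and $r(\omega)=\gamma_*$ forces $\omega'=\omega_*$ by Theorem 2.1. In that event $\zeta=1/\Lambda$ is a zero of $F_1(\cdot,\omega_*)$ by (4.2), and $\omega$ has the form (4.1).

Conversely, let $\omega$ be given by (4.1). Apply (4.2) at $\omega_*$ with $z=\zeta$. It shows that $\omega\neq0$, and that the zeros of each factor of (2.2) at $\omega$ are those at $\omega_*$ divided by $\zeta$. Since $\gamma_*<1$, we get $\Lambda=1/\zeta$ and $r(\omega)=\gamma_*$. $\square$

**Note:** For $p=2$ and $\omega_*\ne1$, the two minimizers are $\omega_*$ and $\omega_*/(\omega_*-1)$. The second one gives formulas (4.12) and (4.19) of [8].

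## 5 Applications to Periodic Markov Chains

Let $P$ be an irreducible stochastic matrix whose transpose has the form (1.3) up to a block permutation, and let $A=I-P^T$. Then $J=P^T$, the eigenvalue $1$ is simple, and all other eigenvalues have real part less than $1$. By (6.9) below, SOR converges for small $\omega>0$. Hence *every such chain, in every ordering of its cyclic classes, has a unique optimal complex factor, and that factor is real*.

This factor can be located by bisection in the interval $|\omega-1|<\min\{1,1/m\}$. There $u$ increases with $\omega$, and the proof of Theorem 2.1 shows that $\omega_*$ corresponds to the minimizer of $\Gamma$. At a trial point $\omega$, Theorem 2.2 gives the following rule.

* If $\gamma(\omega)<m|\omega-1|$, then $\omega_*$ lies on the same side of $\omega$ as $1$ does.
* Otherwise, compute $\operatorname{Re}\,(1-\lambda)^{-1}-u$ for each dominant $\lambda$. If all these numbers are positive, then $\omega_*>\omega$. If all are negative, then $\omega_*<\omega$. In the remaining case $\omega_*=\omega$.

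Two examples outside (1.4) illustrate condition (2.4).

**Example 1 (complex spectrum).** Take $p=3$, $k=2$ and $C_2=C_3=I$. Let $C_1$ be a real $3\times3$ circulant with eigenvalues $1,\nu,\bar\nu$, where $\nu=(-963+1782i)/4913$. As $|\nu|\approx0.412<\frac12$, this matrix is positive and doubly stochastic.

At $\omega=17/18$, the number $i/3$ is a zero of $F_\nu$. The other two zeros have product of modulus $1/1944$ and sum of modulus less than $1/30$, so both have modulus less than $1/10$. By (3.2), $\gamma_{\{1\}}\le1/27$. The dominant eigenvalues are therefore $\pm i/3$, and $\operatorname{Re}\,(1\mp i/3)^{-1}=9/10=u$. Hence $\omega_*=17/18$ and $\gamma_*=1/3$.

**Example 2 (inconsistent ordering).** Let $P$ be a cyclic permutation of three states, ordered so that $k=1$ and $m=\frac12$. The Gauss–Seidel method does not converge. At $\omega=\frac34$ we have $\chi=(\lambda+\frac18)^2$ and $m(\omega-1)=-\frac18$. Hence $\omega_*=\frac34$ and $\gamma_*=\frac18$.

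## 6 APPENDIX

Two lemmas precede the proofs. Theorem 2.2 is proved first, since Theorem 2.1 depends on it. For $0\le\varrho<1$ we denote by $V_\varrho$ the closed disk $\{1/(1-z):|z|\le\varrho\}$. Thus $u\in V_\varrho$ iff $m|y|\le\varrho$.

**Lemma 6.1:** Let $\omega\ne0$. If $my\ne1$, then $\chi(1,\omega)\ne0$. If $\lambda\notin\{0,my\}$ is a zero of one of the factors $\lambda+y$ or $F_{\nu_j}$ in (2.2), then it is a simple zero of that factor, and its analytic continuation satisfies

$$\frac{d\log\lambda}{d\omega}=\frac{m+1}{\omega}\cdot\frac{\lambda-1}{\lambda-my}.\tag{6.1}$$

**Proof:** At a nonzero zero of $F_\nu$, $\nu\ne0$, we have $\lambda+y\neq0$ and

$$\partial_\lambda F_\nu=(p-k)(\lambda+y)^{p-1}\,\frac{\lambda-my}{\lambda},\qquad \partial_\omega F_\nu=p(\lambda+y)^{p-1}\,\frac{1-\lambda}{\omega}.$$

This gives simplicity and (6.1), because $p/(p-k)=m+1$. For $\lambda=-y$, both sides of (6.1) equal $1/y$. Finally, the only factors that vanish at $\lambda=1$ are the $s$ copies of $F_1$, and each has a simple zero there if $my\ne1$. $\square$

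**Lemma 6.2:** Suppose that $u_0\in\Pi$, or else that $m>1$ and $\operatorname{Re}u_0=\frac12$. Let $\omega_0=1+y_0$ correspond to $u_0$, and assume that $\gamma(\omega_0)\ge m|y_0|$. Let $\lambda_0$ be dominant at $\omega_0$, and let $\delta\ne0$ satisfy

$$\operatorname{Re}\big[\delta\,\overline{g(u_0,\lambda_0)}\big]\ge0.\tag{6.2}$$

Then the value of $\gamma$ at $u_0+t\delta$ exceeds $\gamma(\omega_0)$ for all sufficiently small $t>0$.

**Proof:** Under either hypothesis, $|y_0|<1$ and $my_0\ne1$. Hence $\omega_0\ne0$, $u_0\ne c$ and, by Lemma 6.1, $\lambda_0\ne1$. Eigenvalues of $\mathcal L_\omega$ near $\lambda_0$ are therefore zeros of $\chi$. If $\gamma(\omega_0)=0$, then $y_0=0$ and the assertion follows from (2.1). So let $\lambda_0\ne0$. We distinguish two cases.

*Case 1: $\lambda_0\ne my_0$.* Let $\lambda(u)$ be an analytic branch through $\lambda_0$. Write $v=1/(1-\lambda)$ and $g=(u-c)(u-v)$, so that $g\ne0$ at $u_0$. We have

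$$\frac{d\omega}{du}=\frac1{mu^2},\qquad m\omega u=(m+1)(u-c),\qquad \frac{\lambda-1}{\lambda-my}=\frac{u}{u-v}.$$

Thus (6.1) becomes

$$\frac{d\log\lambda}{du}=\frac1g,\qquad\text{and hence}\qquad \frac{dv}{du}=\frac{v(v-1)}{g}.$$

Differentiating $g$ along the branch, we obtain

$$g'=2u-c-v-\frac{v(v-1)}{u-v}=2u-1+E(\lambda),\qquad E(z):=\frac{z}{z-my}-c,\tag{6.3}$$

where we used $\lambda/(\lambda-my)=u(v-1)/(v-u)$.

Put $f(t)=\log|\lambda(u_0+t\delta)|$. By (6.2), $f'(0)=\operatorname{Re}(\delta/g)\ge0$. If $f'(0)>0$, we are done. Otherwise $\delta/g$ is purely imaginary, and

$$f''(0)=-\operatorname{Re}\frac{\delta^2g'}{g^2}=\Big|\frac\delta g\Big|^2\operatorname{Re}g'.$$

It remains to prove that $\operatorname{Re}g'>0$ at $u_0$. We drop the subscript $0$ for the rest of Case 1.

(a) Let $m\ge1$. Since $|my/\lambda|\le1$, we have $\operatorname{Re}[\lambda/(\lambda-my)]\ge\frac12$. So

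$$\operatorname{Re}g'\ge(2\operatorname{Re}u-1)+(\tfrac12-c).$$

Both terms are nonnegative, and by hypothesis at least one is positive.

(b) Let $m<1$, so that $\operatorname{Re}u>c>\frac12$. If $\lambda=-y$, then $E(\lambda)=0$ and we are done. Otherwise $\lambda$ is a zero of a factor $F_\nu$ of (2.2). Write $p/k=p_1/k_1$ in lowest terms, choose $\xi$ with $\xi^{p_1}=\lambda$, and set

$$\mu=\frac{\lambda+y}{\omega\xi^{k_1}},\qquad T(x)=x^{p_1}-\omega\mu x^{k_1}+y .$$

Then $\mu^p=\nu$ and $T(\xi)=0$. For every zero $x$ of $T$, the number $z=x^{p_1}$ is a zero of $F_\nu$, and

$$xT'(x)=(p_1-k_1)(z-my),\qquad x^2T''(x)=p_1(p_1-1)z-k_1(k_1-1)(z+y).$$

If $z\notin\{0,my\}$, it follows that $x$ is simple and that $xT''(x)/T'(x)=p_1-1+p_1E(z)$. On the other hand, $T''(x)/T'(x)=2\sum(x-x')^{-1}$, where $x'$ runs over the other $p_1-1$ zeros of $T$. Comparing real parts gives

$$p_1\operatorname{Re}E(x^{p_1})=\sum_{x'}\frac{|x|^2-|x'|^2}{|x-x'|^2}.\tag{6.4}$$

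If no zero of $T$ has modulus larger than $|\xi|$, then (6.4) gives $\operatorname{Re}E(\lambda)\ge0$, and so $\operatorname{Re}g'>0$.

Suppose instead that a zero $x$ has $|x|>|\xi|$. Since $\lambda$ is dominant, $x^{p_1}$ is not a zero of $\chi$, so $x^{p_1}=1$. Then $T(x)=0$ gives $\mu x^{k_1}=1$. As $p_1$ and $k_1$ are coprime, there is only one such $x$, and it is simple because $my\ne1$.

Add the identities (6.4) for $x$ and for $\xi$. The two terms involving both $x$ and $\xi$ cancel, and all other terms are nonnegative. Hence $\operatorname{Re}E(\lambda)\ge-\operatorname{Re}E(1)=c-\operatorname{Re}u$. By (6.3),

$$\operatorname{Re}g'\ge\operatorname{Re}u+c-1>0 .$$

*Case 2: $\lambda_0=my_0$.* Now $y_0\ne0$ and $\lambda_0+y_0\ne0$, so $\lambda_0$ is a zero of a factor $F_\nu$ of (2.2). Substitute $\lambda=my\,e^w$. Near $(\lambda_0,\omega_0)$ the equation $F_\nu=0$ becomes

$$\varphi(w):=(m+1)\log\frac{me^w+1}{m+1}-mw=\tau,\qquad \tau:=(m+1)\log\frac{\omega}{\omega_0}-\log\frac y{y_0},$$

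with principal logarithms. Taylor expansion gives

$$\varphi(w)=\frac{m}{2(m+1)}\Big[w^2-\frac{m-1}{3(m+1)}\,w^3+O(w^4)\Big].$$

The two small solutions are therefore

$$w_\pm=\pm\Big(\frac{2(m+1)\tau}{m}\Big)^{1/2}+\frac{m-1}{3m}\,\tau+O(|\tau|^{3/2}).\tag{6.5}$$

Furthermore, $d\tau/d\log y=-1/(\omega u)$, so $\log(y/y_0)=-\omega_0u_0\tau+O(\tau^2)$. Along $u=u_0+t\delta$ we have $\tau=\kappa t+O(t^2)$ with $\kappa\ne0$. Combining these facts with (6.5), we find

$$\log\frac{\lambda_\pm}{\lambda_0}=\pm\Big(\frac{2(m+1)\kappa}{m}\Big)^{1/2}\sqrt t-K\kappa t+O(t^{3/2}),\qquad K=\omega_0u_0-\frac{m-1}{3m}.\tag{6.6}$$

The constant $K$ can be written in two ways:

$$mK=(m+1)\big(u_0-\tfrac12\big)+\frac{m-1}{6}=(m+1)(u_0-c)+\frac{1-m}{3}.$$

The first form shows that $\operatorname{Re}K>0$ when $m\ge1$. The second shows it when $m<1$.

If $\kappa$ is not a negative real number, the coefficient of $\sqrt t$ in (6.6) has positive real part for one choice of sign. If $\kappa<0$, then

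$$\log|\lambda_\pm/\lambda_0|=|\kappa|(\operatorname{Re}K)\,t+O(t^{3/2}).$$

In either event $\max|\lambda_\pm|>|\lambda_0|$ for small $t>0$. $\square$

**Proof of Theorem 2.2:**

Let $u$ be an interior point of the segment, and put $\delta=u_1-u_0$.

If $\gamma\ge m|y|$ at $u$, choose any dominant eigenvalue. One of $\pm\delta$ satisfies (6.2) at $u$, and by Lemma 6.2, $\Gamma$ takes larger values in that direction.

If $\gamma<m|y|=:\varrho$ at $u$, then $0<\varrho<1$ and $u$ lies on the boundary of the disk $V_\varrho$. One of the rays $u\pm t\delta$, $t>0$, lies outside this disk. On that ray, within $\Pi$, we have $\Gamma>\varrho=\Gamma(u)$.

So the continuous function $\Gamma$ does not attain its maximum over the segment at an interior point. This proves part 1.

Under the hypotheses of part 2, Lemma 6.2 and part 1 give, for small $t>0$,

$$\Gamma(u_0)<\Gamma(u_0+t\delta)<\max\{\Gamma(u_0),\Gamma(u_1)\}.$$

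Hence $\Gamma(u_1)>\Gamma(u_0)$. $\square$

**Proof of Theorem 2.1:**

By (2.1), $\gamma\ge1$ when $|y|\ge1$. So $\gamma$ attains a global minimum, which by hypothesis is less than $1$.

*A local minimizer $\omega$ with $\gamma(\omega)<1$ satisfies (2.4).* Note that $\omega\neq0$. If $\gamma(\omega)=0$, then $y=0$ and (2.4) is clear. Otherwise put

$$a(\lambda)=1-\frac{1-my}{1-\lambda}=\frac{\lambda-my}{\lambda-1}.$$

Suppose that (2.4) fails. Then $0$ is not in the convex hull of the numbers $a(\lambda)$, $\lambda$ dominant. In particular no dominant $\lambda$ equals $my$. By separation there is $d\in\mathbb C$ with $\operatorname{Re}[d\,\overline{a(\lambda)}]<0$ for all dominant $\lambda$.

Move the parameter along $\omega+t\omega d$. By Lemma 6.1, the zeros of $\chi$ issuing from the dominant ones lie on finitely many analytic branches, and each satisfies

$$\frac{d}{dt}\log|\lambda|\,\Big|_{t=0}=(m+1)\operatorname{Re}\frac{d}{a(\lambda)}<0 .$$

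By continuity, the other zeros keep their moduli below $\gamma(\omega)$ for small $t$. Thus $\gamma$ decreases, a contradiction.

*At most one $\omega$ satisfies both $\gamma(\omega)<1$ and (2.4).* For such an $\omega$ we have $my\ne1$, and (2.4) reads

$$u=\sum_j\frac{\theta_j}{1-\lambda_j},\qquad \theta_j>0,\quad\sum_j\theta_j=1,\quad\lambda_j\text{ dominant}.\tag{6.7}$$

The disk $V_{\gamma(\omega)}$ is convex, so it contains $u$. This means that

$$m|y|\le\gamma(\omega)<1.\tag{6.8}$$

Together with (2.1), this shows that $u\in\Pi$.

By (6.7), $\sum_j\theta_j\,g(u,\lambda_j)=0$. For every $u_1\in\Pi\setminus\{u\}$ there is therefore an index $j$ with $\operatorname{Re}[(u_1-u)\overline{g(u,\lambda_j)}]\ge0$. Theorem 2.2 gives $\Gamma(u_1)>\Gamma(u)$. So $u$ is the strict global minimizer of $\Gamma$ on $\Pi$, and there is at most one such point.

These two statements prove parts 1 and 2, and (6.8) proves part 3.

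If $\sigma(J^p)$ is symmetric about the real axis, then $\gamma(\bar\omega)=\gamma(\omega)$. Part 4 follows from uniqueness.

By Carathéodory's theorem, (6.7) holds at $\omega_*$ with at most three $\lambda_j$. For each of them choose $\nu\in\sigma(J^p)$ with $F_\nu(\lambda_j,\omega_*)=0$, and let $\Sigma$ be the set of these $\nu$. Then $\gamma_\Sigma(\omega_*)=\gamma_*$, and (2.4) holds at $\omega_*$ for the problem with spectrum $\Sigma$. Part 2, applied to that problem, proves part 5. $\square$

**Proof of Theorem 2.3:**

Suppose that SOR converges for some parameter. By (2.1) and Theorem 2.1, the open set $W$ of points of $\Pi$ at which $\gamma<1$ contains the point corresponding to $\omega_*$. Take any $u_1\in W$, and put

$$\delta=u_1-c,\qquad u(t)=c+t\delta .$$

If $m\le1$, then $c\in\partial\Pi$, and $u(t)\in\Pi$ for $t\in\mathcal I:=(0,1]$. If $m>1$, then $c<\frac12$, so there is $t_0\in(0,1)$ with $\operatorname{Re}u(t_0)=\frac12$. In that case we put $\mathcal I:=[t_0,1]$.

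We claim that $\gamma<1$ at $u(t)$ for all $t\in\mathcal I$. If not, there is $t_1\in\mathcal I$, $t_1<1$, such that $\gamma=1$ at $u(t_1)$ and $\gamma<1$ for $t_1<t\le1$. At $u(t_1)$ we have $\gamma\ge m|y|$. A dominant $\lambda$ there has $|\lambda|=1$ and, by Lemma 6.1, $\lambda\neq1$. So $\operatorname{Re}\,(1-\lambda)^{-1}=\frac12$, and

$$\operatorname{Re}\big[\delta\,\overline{g(u(t_1),\lambda)}\big]=t_1|\delta|^2\big(\operatorname{Re}u(t_1)-\tfrac12\big)\ge0 .$$

By Lemma 6.2, $\gamma>1$ for $t$ slightly larger than $t_1$. This contradiction proves the claim.

Let $k>p/2$, that is, $m>1$. Then SOR converges at $u(t_0)$, where $m|y|=1$. If the spectrum is symmetric, we may take $u_1$ real, by part 4 of Theorem 2.1. Then $u(t_0)=\frac12$, which means $\omega=1-1/m=2-p/k$. The converse implications are trivial, so part 2 is proved.

For part 1, observe that in any ordering $(I-\mathcal L_\omega)/\omega\to I-J$ as $\omega\to0$. In view of (2.3), the zeros of $\chi$ therefore have the form

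$$\lambda=1-\omega(1-\mu)+o(|\omega|),\qquad \mu\in\sigma(J)\setminus\{1\},\tag{6.9}$$

and every such $\mu$ occurs.

If $1\notin\operatorname{conv}(\sigma(J)\setminus\{1\})$, there is $d\in\mathbb C$ with $\operatorname{Re}[d(1-\mu)]>0$ for all these $\mu$. By (6.9), SOR converges for $\omega=td$ with $t>0$ small.

Conversely, let $k\le p/2$ and suppose that SOR converges for some parameter. Along $u(t)$ we have $\omega=t\delta(m+1)^2/m+O(t^2)$. The claim and (6.9) give $\operatorname{Re}[\delta(1-\mu)]\ge0$ for all $\mu\in\sigma(J)\setminus\{1\}$. This holds for every $\delta$ in the nonempty open set $W-c$, so the inequalities are strict. Hence $1\notin\operatorname{conv}(\sigma(J)\setminus\{1\})$. $\square$
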